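\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}

\title{Thresholds Determine Graphical Distributed Storage with Many Randomly Placed Files, up to a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the graphical distributed storage problem, $N$ long files are stored on $K$ servers, and file $c$ must be recoverable from every hyper-edge of a hyper-graph $E_c$. For one file the minimum total storage is the value of a linear program. We show that for many files in general position it is governed by a different quantity: the threshold $p(E_c)$, which is the density at which a random set of servers contains a hyper-edge of $E_c$ with probability one half. Every code needs total storage at least $\frac12\sum_c 1/p(E_c)$. For arbitrary hyper-graphs with hyper-edges of size at most $r$, linear codes meet this bound within a factor $O(\log 2r)$ in two cases: when the instance is invariant under permutations of the servers, and, with high probability, when $N\ge K^r\log_2K$ and the hyper-graphs are relabeled independently at random. The same tools show that the worst-case loss from coding the files separately is $\Theta(K/\log K)$.
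\end{abstract}

\section{Introduction}

Sahraei and Gastpar \cite{gdsp} introduced the graphical distributed storage problem (GDSP) to describe systems whose users reach different servers and want different files. There are $K$ servers and $N$ independent files. File $c$ comes with a hyper-graph $E_c$ on the servers, whose members are called the hyper-edges of color $c$, and each of these must be able to recover the file. The quantity of interest is the least total storage $M^*$, measured in files.

For one file, $M^*$ is the fractional cover number
\[
\tau(E)=\min\Big\{\sum_u M_u:\ M_u\ge0,\ \ \sum_{u\in S}M_u\ge1\ \text{ for all } S\in E\Big\}.
\]
Coding each file separately, which we call superposition, therefore costs $\hat M=\sum_c\tau(E_c)$. In \cite{gdsp} superposition is proved optimal for certain smoothly colored graphs, and an example is given in which it loses a factor $9/8$. This leaves a basic question: what takes the place of $\tau$ when many files are coded together?

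We answer this question for files in general position. Keep each server independently with probability $p$, and let $p(E)$ be the value of $p$ at which the kept set contains a hyper-edge of $E$ with probability $1/2$. Our main result is
\begin{equation}\label{eq:law}
\frac12\sum_{c=1}^N\frac1{p(E_c)}\ \le\ M^*\ \le\ C\log_2(2r)\sum_{c=1}^N\frac1{p(E_c)},
\end{equation}
where $r$ is the largest size of a hyper-edge and $C$ is an absolute constant. The lower bound holds for every instance (Section \ref{sec:lower}). The upper bound holds for every instance that is invariant under permutations of the servers. It also holds with probability at least $1-1/K$ if $N\ge K^r\log_2K$ and each hyper-graph is relabeled by its own random permutation (Section \ref{sec:many}). If the servers form $L$ classes and are permuted only within classes, the upper bound grows by a factor $L$.

The individual hyper-graphs in \eqref{eq:law} are unrestricted. They may differ from file to file and may mix hyper-edges of all sizes. The difference from superposition can be large. A file attached to a $d$-regular graph costs $K/2$ on its own, but contributes $\Theta(\sqrt{Kd})$ to \eqref{eq:law}.

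The main work is a code that serves sets of servers of all sizes at once, whichever files they ask for (Section \ref{sec:code}). It also gives two results that need no symmetry (Section \ref{sec:one}). The complete $r$-uniform hyper-graph with $N\le\binom Kr$ files, one per hyper-edge, needs storage $\Theta(KN^{1-1/r}/r)$ for the worst coloring. The largest ratio $\hat M/M^*$ on $K$ servers is $\Theta(K/\log K)$. As in \cite{gdsp}, the file length may be arbitrarily large. Our codes use this freedom heavily, and we have not optimized the constants.

\subsection{Connections with earlier work}

Linear programs for storing a single file go back to Naor and Roth \cite{naorroth}; see \cite{monotone} for recent work on general access structures. For several files on a graph, Li and Sun \cite{lisun} study the instances with the three highest capacities. In multilevel diversity coding, superposition is optimal when every $E_c$ is a complete uniform hyper-graph \cite{rhy,yz}. Asymmetric systems have been solved for small numbers of servers \cite{mtd,lww}. We know of no earlier estimate of the type \eqref{eq:law} for arbitrary hyper-graphs.

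Our lower bound combines two known arguments. One is the sampling bound of Katz and Trevisan \cite{kt} for locally decodable codes, and the other is the successive conditioning used in \cite{rhy}. Locally decodable codes \cite{kmrs,sunjafar} already show that joint coding can save a great deal, but there the designer chooses the recovery sets. Here they are prescribed.

Our code is closest to coded caching \cite{man}, whose link with the GDSP was noted in \cite{gdsp}. In its combinatorial multi-access version, every set of $d$ caches is a user. The scheme of Muralidhar, Katyal and Rajan \cite{mkr} is optimal for this model under uncoded placement \cite{be}. With many caches, each holding a fraction $\gamma$ of the library, its rate is $((1-\gamma)/\gamma)^d$. Namboodiri and Rajan \cite{nr} improve it by MDS-coded placement and prove order-optimality for $d=2$. For \eqref{eq:law} we need a rate of the form $(C/\gamma)^d/d!$, from a single placement that works for all $d$ simultaneously.

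The construction borrows several ideas. Spreading an outer MDS code over many subsets of servers follows \cite{ael}. Error-correcting codes are used to form multicast groups in \cite{ams,std}. Our digit-by-digit coloring is a generalized concatenation \cite{bz}, and the reduction to partite sets is color-coding \cite{ayz}. The code achieves the \emph{expectation threshold} of Kahn and Kalai \cite{kk} up to an absolute constant. The logarithm in \eqref{eq:law} enters only through the theorem of Park and Pham \cite{pp}.

\section{Arbitrary Hyper-graphs: A Lower Bound}\label{sec:lower}

We begin with the model. The servers are ${\cal V}=\{1,\dots,K\}$, where $K\ge2$. The files $A_1,\dots,A_N$ are independent and uniform on $\mathbb F_q^F$, where $q$ is a sufficiently large prime, and entropies are to base $q$. An instance is a list $G=(E_1,\dots,E_N)$ of nonempty families of nonempty subsets of $\cal V$. A file with no hyper-edge is simply ignored. A code stores at server $u$ a function $h_u$ of the files. Writing $h_S=(h_u)_{u\in S}$, we require
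\[
H(h_u)\le M_uF\quad(u\in{\cal V}),\qquad H(A_c\mid h_S)=0\quad(S\in E_c).
\]
The infimum of the values of $\sum_uM_u$ attainable as $F\to\infty$ is $M^*(G)$. A code for one $F$ can be applied block by block to longer files, with a remainder of vanishing cost. We may therefore assume that $F$ is divisible by any given integer.

We allow a set of servers to carry several colors, since two users may reach the same servers and want different files. Such an instance is equivalent to one with a single color per hyper-edge, as in \cite{gdsp}. To see this, give each color $c$ a set $W_c$ of $K$ new servers, and replace each $S\in E_c$ by the sets $S\cup\{w\}$, $w\in W_c$. An old code remains valid. Conversely, in a new code we can copy the smallest memory of each $W_c$ to all $K$ old servers and then discard $W_c$, at no extra cost. Thus $M^*$ is unchanged.

Let $R_p$ contain each server independently with probability $p$.

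\begin{definition}[Thresholds]
The threshold $p(E)$ is the unique $p$ for which $R_p$ contains a member of $E$ with probability $1/2$. A family $\cal C$ covers $E$ if each member of $E$ contains a member of $\cal C$. The expectation threshold $p_0(E)$ is the largest $p$ for which some cover $\cal C$ of $E$ satisfies $\sum_{S\in\cal C}p^{|S|}\le1/2$.
\end{definition}

The cover by singletons and the union bound give $1/(2K)\le p_0(E)\le p(E)<1$. Park and Pham \cite[Theorem 1.1]{pp} proved that there is an absolute constant $C_0$ such that, whenever all members of $E$ have size at most $r$,
\begin{equation}\label{eq:pp}
p(E)\le C_0\,p_0(E)\log_2(2r).
\end{equation}

\begin{theorem}\label{thm:lower}
Every instance satisfies $M^*(G)\ge\frac12\sum_c1/p(E_c)$.
\end{theorem}

\begin{IEEEproof}
Order the files so that $p_c=p(E_c)$ is nondecreasing. Fix a code, and for $1\le c\le N+1$ put
\[
\phi_c(p)=\sum_{S\subseteq\cal V}\Pr(R_p=S)\,H(h_S\mid A_1,\dots,A_{c-1}).
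\]
Differentiating twice gives
\[
\phi_c''(p)=-\sum_{u\ne v}\sum_{S}\Pr(R_p=S)\,I(h_u;h_v\mid h_{S\setminus\{u,v\}},A_1,\dots,A_{c-1})\le0 .
\]
Since $\phi_c(0)=0$, the ratio $\phi_c(p)/p$ is nonincreasing.

The information $I(h_S;A_c\mid A_1,\dots,A_{c-1})$ equals $F$ when $S$ contains a member of $E_c$, and it is always nonnegative. Hence $\phi_c(p_c)\ge F/2+\phi_{c+1}(p_c)$. With $p_{N+1}=1$ we obtain
\[
\frac{\phi_c(p_c)}{p_c}\ge\frac F{2p_c}+\frac{\phi_{c+1}(p_{c+1})}{p_{c+1}} .
\]
Sum over $c$, and use $\phi_{N+1}\ge0$ and $\phi_1(p_1)\le p_1\sum_uH(h_u)$.
\end{IEEEproof}

\section{Hyper-graphs with Bounded Demands}\label{sec:code}

The next theorem is the source of all our upper bounds. It restricts only how many files each set of servers requests.

\begin{theorem}\label{thm:code}
Let $a_1,\dots,a_K>0$ and $n\ge N$ be real numbers. Suppose that every nonempty $S\subseteq\cal V$ carries at most
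\[
n\,|S|!\prod_{u\in S}a_u
\]
colors. Then there is a linear code with $M_u\le25000\,n\,a_u$ for every $u$.
\end{theorem}

Each server will play two roles. It is a cache, filled without regard to the requests. It also holds delivery messages, which the hyper-edges through it decode using the caches of their other members. We prepare the proof with three lemmas.

Fix an integer $B\ge1$, and let $m=8^B$ and $\Gamma=(\mathbb Z/8\mathbb Z)^B$. We call the $B$ coordinates of an element of $\Gamma$ its digits. For $0\le\ell\le B$, let $\Gamma_\ell$ be the subgroup on which digits $\ell+1,\dots,B$ vanish. For a labeling $\sigma\in\Gamma^K$ of the servers, put
\[
T_\ell(\sigma)=\{u:\sigma_u\in\Gamma_\ell\}.
\]
Finally let $k_\ell=9\cdot8^\ell-8\cdot4^\ell$. These numbers satisfy
\begin{equation}\label{eq:k}
k_0=1,\qquad k_\ell/8=k_{\ell-1}+4^\ell,\qquad k_\ell\le9\cdot8^\ell .
\end{equation}

\subsection{Placement}

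A piece of a file will be available from one server of $T_0(\sigma)$, and also from any $k_\ell$ servers of the larger set $T_\ell(\sigma)$. Providing each of these $B+1$ options separately would multiply the storage by about $B$. The lemma provides all of them for a factor $4$.

\begin{lemma}\label{lem:place}
There is an injective linear encoding of a file $A$ into pieces $A[\sigma]$, $\sigma\in\Gamma^K$, of a common length $f\le4F/m^K$, with the following property. If each server $u$ holds the pieces with $\sigma_u=0$, then a set $S$ can compute $A[\sigma]$ whenever
\begin{equation}\label{eq:know}
|S\cap T_\ell(\sigma)|\ge k_\ell\quad\text{for some }0\le\ell\le B.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Form a tree whose nodes at level $\ell$ are the cosets of $\Gamma_\ell^K$ in $\Gamma^K$, ordered by inclusion. The root is at level $B$, and the leaves are the labelings. A node at level $\ell\ge1$ has $8^K$ children, one for each choice of the $\ell$th digits of all servers. The set $T_\ell(\sigma)$ is the same for all $\sigma$ in a node at level $\ell$.

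Assign $A$ to the root. A node at level $\ell\ge1$ encodes its content by a linear MDS code of length $8^K$ and dimension $\lceil(1-2^{-\ell})8^K\rceil$, and passes one block to each child. Let $A[\sigma]$ be the content of leaf $\sigma$. The encoding is injective. The bound on $f$ follows from
\[
\prod_{\ell\ge1}(1-2^{-\ell})\ge\frac12\Big(1-\sum_{\ell\ge2}2^{-\ell}\Big)=\frac14 .
\]

We show by induction on $\ell$ that any $k_\ell$ servers in the set $T_\ell$ of a level-$\ell$ node can compute its content. For $\ell=0$ the server holds the piece. For $\ell\ge1$, choose a child uniformly, and let $Y$ count the given servers that lie in its set $T_{\ell-1}$. Then $Y$ is binomial with parameters $k_\ell$ and $1/8$. By \eqref{eq:k}, its mean is $k_{\ell-1}+4^\ell$ and its variance is $7k_\ell/64\le8^\ell$. Chebyshev's inequality gives
\[
\Pr(Y<k_{\ell-1})\le8^\ell/16^\ell=2^{-\ell}.
\]
So the given servers can compute at least a fraction $1-2^{-\ell}$ of the children, which suffices to decode the node. The content of a node determines every leaf below it, and the lemma follows.
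\end{IEEEproof}

We apply this placement to every file. It uses memory at most $4N/m$ per server.

\subsection{Delivery}

The following coloring decides which requests are added together.

\begin{lemma}\label{lem:color}
Let $1\le d<k_B$. There is a map $\chi$ on $\Gamma^d$, taking at most $(3000m/d)^d$ values, with the following property. If $y\ne y'$ and $\chi(y)=\chi(y')$, then for some $\ell\ge1$ at least $k_\ell$ indices $i$ satisfy $y_i-y'_i\in\Gamma_\ell\setminus\{0\}$.
\end{lemma}

\begin{IEEEproof}
For $1\le\ell\le B$, partition $(\mathbb Z/8\mathbb Z)^d$ into $Q_\ell$ classes so that distinct words in one class have Hamming distance at least $k_\ell$. Let $\chi(y)$ record, for each $\ell$, the class of the word formed by the $\ell$th digits of $y_1,\dots,y_d$. Suppose that $y\ne y'$ and $\chi(y)=\chi(y')$, and take the largest $\ell$ at which these words differ. Then all $y_i-y_i'$ lie in $\Gamma_\ell$, and at least $k_\ell$ of them are nonzero.

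It remains to bound $\prod_\ell Q_\ell$. Let $\ell_0<B$ be the largest $\ell\ge0$ with $k_\ell\le d$. Then $d<k_{\ell_0+1}\le72\cdot8^{\ell_0}$. For $\ell>\ell_0$ use singleton classes, so that
\[
\prod_{\ell>\ell_0}Q_\ell=(m/8^{\ell_0})^d\le(72m/d)^d .
\]
For $1\le\ell\le\ell_0$, greedy coloring gives
\[
Q_\ell\le\sum_{i<k_\ell}\binom di7^i\le(7ed/k_\ell)^{k_\ell}.
\]
By \eqref{eq:k} we have $k_{\ell_0-i}\le d/8^i$, and $x\ln(7ed/x)$ increases on $(0,d]$. Therefore
\[
\sum_{\ell=1}^{\ell_0}\ln Q_\ell\le d\sum_{i\ge0}8^{-i}\ln(7e\cdot8^i)=d\Big(\frac87\ln(7e)+\frac8{49}\ln8\Big)<d\ln41 .
\]
Since $41\cdot72<3000$, the bound follows.
\end{IEEEproof}

\begin{lemma}\label{lem:deliver}
Let $0\le d\le K$, and let $\cal D$ be a family of $d$-element sets of servers, where $S\in\cal D$ requests one file $A_{c(S)}$. There is a linear function $X$ of the files, of length at most
\[
4F\,(3000m)^d/d!\,,
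\]
such that each $S\in\cal D$ recovers its file from $X$ and the pieces held by its members.
\end{lemma}

\begin{IEEEproof}
If $d=0$, let $X$ be the requested file. If $d\ge k_B$, no message is needed, because $T_B(\sigma)=\cal V$ and \eqref{eq:know} holds for every $\sigma$. Assume now that $1\le d<k_B$.

\emph{Encoding.} Consider all $d^K$ maps $\psi:{\cal V}\to\{1,\dots,d\}$. Call a $d$-set $S$ a transversal of $\psi$ if $\psi$ is injective on $S$. Every $d$-set is a transversal of exactly $d!\,d^{K-d}$ maps. Encode each piece $A_c[\sigma]$ by a linear MDS code of length $d^K$ and dimension $d!\,d^{K-d}$, and denote the resulting blocks by $A_c[\sigma,\psi]$.

Fix $\psi$ and a transversal $S=\{u_1,\dots,u_d\}$, indexed so that $\psi(u_i)=i$. For $x\in\Gamma^K$ write $x_S=(x_{u_1},\dots,x_{u_d})$, and define a labeling $\sigma^S(x)$, which also depends on $\psi$, by
\[
\sigma^S(x)_w=\begin{cases}x_w,&w\in S,\\ x_w-x_{u_{\psi(w)}},&w\notin S.\end{cases}
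\]
The map $x\mapsto\sigma^S(x)$ is a bijection of $\Gamma^K$. For every $\psi$, every $x$ and every value $z$ of the map $\chi$ of Lemma \ref{lem:color}, let $X$ contain
\begin{equation}\label{eq:sum}
X_{\psi,x,z}=\sum_{S}A_{c(S)}[\sigma^S(x),\psi],
\end{equation}
where the sum is over the transversals $S\in\cal D$ of $\psi$ with $\chi(x_S)=z$. The total length is at most
\[
d^K\,m^K\Big(\frac{3000m}d\Big)^d\frac{f}{d!\,d^{K-d}}\le\frac{4F(3000m)^d}{d!}.
\]

\emph{Decoding.} Let $S=\{u_i\}$ and $S'=\{u_i'\}$ be distinct sets in the same sum \eqref{eq:sum}, and put $\sigma'=\sigma^{S'}(x)$. If $u_i\ne u_i'$, then $u_i\notin S'$, and so
\begin{equation}\label{eq:diff}
\sigma'_{u_i}=x_{u_i}-x_{u_i'} .
\end{equation}
There are two cases.
\begin{itemize}
\item $x_S=x_{S'}$. Choose $i$ with $u_i\ne u_i'$. By \eqref{eq:diff}, $u_i\in T_0(\sigma')$.
\item $x_S\ne x_{S'}$. By Lemma \ref{lem:color}, for some $\ell$ there are $k_\ell$ indices with $x_{u_i}-x_{u_i'}\in\Gamma_\ell\setminus\{0\}$. A nonzero difference forces $u_i\ne u_i'$. By \eqref{eq:diff}, these $k_\ell$ servers $u_i$ lie in $T_\ell(\sigma')$.
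\end{itemize}
In both cases $S$ satisfies \eqref{eq:know} for $\sigma'$, so it can compute the term of $S'$. Thus $S$ can cancel all terms other than its own. As $x$ varies, it obtains $A_{c(S)}[\sigma,\psi]$ for every $\sigma$. It does so for $d!\,d^{K-d}$ maps $\psi$, which gives every piece and hence the file.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:code}]
First suppose that every $a_u$ equals $a=1/(6000m)$, where $m=8^B$. Use the placement of Lemma \ref{lem:place}. Fix a server $v$ and an integer $d\ge0$, and consider the hyper-edges $S$ of size $d+1$ whose smallest element is $v$. Each has at most $\lfloor n(d+1)!\,a^{d+1}\rfloor$ colors. That many applications of Lemma \ref{lem:deliver} to the sets $S\setminus\{v\}$ serve all their requests. Store these messages at $v$. Then
\begin{align*}
M_v&\le\frac{4n}m+\sum_{d\ge0}n(d+1)!\,a^{d+1}\,\frac{4(3000m)^d}{d!}\\
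&=24000\,na+4na\sum_{d\ge0}\frac{d+1}{2^d}=24016\,na .
\end{align*}

For general $a_u$, choose $B$ so large that $t_u=\lceil a_u/a\rceil\le1.04\,a_u/a$ for all $u$. Replace server $u$ by $t_u$ virtual servers, and split each file into $P=\prod_ut_u$ equal parts. A hyper-edge $S$ gives rise to $t_S=\prod_{u\in S}t_u$ virtual hyper-edges, each containing one virtual server of each $u\in S$. For every color $c$ of $S$, distribute the requests for the $P$ parts of $A_c$ equally among them. A virtual hyper-edge then requests at most
\[
\frac P{t_S}\,n\,|S|!\prod_{u\in S}a_u\le nP\,|S|!\,a^{|S|}
\]
parts. Apply the first case to the $NP$ parts, with $nP$ in place of $n$. Each virtual server stores at most $24016\,nPa$ parts, that is, $24016\,na$ files. Let $u$ store the contents of all its virtual servers. Every request is met, and $M_u\le24016\,na\,t_u\le25000\,na_u$.
\end{IEEEproof}

\section{Hyper-graphs with Many Files}\label{sec:many}

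One motivation in \cite{gdsp} is a system with several kinds of servers, such as main and auxiliary ones. We include this by fixing a partition of $\cal V$ into nonempty classes ${\cal V}_1,\dots,{\cal V}_L$. Let $\Pi$ be the group of permutations that preserve every class.

\begin{definition}[Symmetric Instances and Random Placement]
An instance $G=(E_1,\dots,E_N)$ is symmetric if, for every $\pi\in\Pi$, the list $(\pi E_1,\dots,\pi E_N)$ is a rearrangement of $G$. A random placement of an arbitrary instance $G$ is $(\pi_1E_1,\dots,\pi_NE_N)$, where the $\pi_c$ are independent and uniform in $\Pi$.
\end{definition}

Symmetry is asked of the list and not of its members. For example, $(\pi E)_{\pi\in\Pi}$ is symmetric for any $E$. Relabeling changes none of $p(E)$, $p_0(E)$ and $\tau(E)$.

\begin{theorem}\label{thm:main}
Let all hyper-edges of $G=(E_1,\dots,E_N)$ have size at most $r$, and put $s=\max\{1,K\max_cp_0(E_c)\}$, so that $s\le K$. The bounds
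\begin{equation}\label{eq:main}
\frac12\sum_c\frac1{p(E_c)}\ \le\ M^*\ \le\ 10^6L\sum_c\frac1{p_0(E_c)}\ \le\ 10^6C_0L\log_2(2r)\sum_c\frac1{p(E_c)}
\end{equation}
hold
\begin{itemize}
\item[(a)] for $G$ itself, if $G$ is symmetric;
\item[(b)] with probability at least $1-1/K$ for a random placement of $G$, if $N\ge s^r\log_2K$.
\end{itemize}
In both cases the upper bound is attained by linear codes.
\end{theorem}

\begin{IEEEproof}
The first inequality is Theorem \ref{thm:lower} and the last is \eqref{eq:pp}. For the middle one, it suffices to make each file recoverable from every member of a cover of its hyper-graph. For each hyper-graph $E$, fix a cover ${\cal C}(E)$ that attains $p_0(E)$. We may assume that each of its members lies in a member of $E$.

For $t\in\{\frac12,\frac14,\dots\}$, let ${\cal N}_t=\{c:t\le p_0(E_c)<2t\}$ and $N_t=|{\cal N}_t|$. We code these groups separately and consider only the nonempty ones. There are at most $2+\log_2K\le K^2$ of them. With $Z=\sum_c1/p_0(E_c)$ we have
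\begin{equation}\label{eq:groups}
\sum_tN_t/t\le2Z .
\end{equation}
For group $t$, set
\[
a_u=\frac9{t\,|{\cal V}_i|}\quad(u\in{\cal V}_i),\qquad w_t(S)=|S|!\prod_{u\in S}a_u .
\]
Note that $\sum_ua_u=9L/t$.

Let $S$ have $j\ge1$ elements, of which $j_i$ lie in ${\cal V}_i$. Its orbit under $\Pi$ has size $\prod_i\binom{|{\cal V}_i|}{j_i}\ge\prod_i(|{\cal V}_i|/j)^{j_i}$. For $c\in{\cal N}_t$, the cover ${\cal C}(E_c)$ has at most $t^{-j}/2$ members of size $j$. Since $j^j\le e^jj!$, a uniform $\pi\in\Pi$ satisfies
\begin{equation}\label{eq:load}
\Pr\big(S\in\pi{\cal C}(E_c)\big)\le\frac{j^j}{2t^j\prod_i|{\cal V}_i|^{j_i}}\le\frac12\Big(\frac e9\Big)^jw_t(S)\le\frac{w_t(S)}6 .
\end{equation}

(a) Split each file $c\in{\cal N}_t$ into $|\Pi|$ equal parts $(c,\pi)$. Require part $(c,\pi)$ at the members of $\pi{\cal C}(\pi^{-1}E_c)$, which is a cover of $E_c$. For fixed $\pi$, symmetry implies that $(\pi^{-1}E_c)_{c\in{\cal N}_t}$ is a rearrangement of $(E_c)_{c\in{\cal N}_t}$. By \eqref{eq:load}, the number of parts requested by $S$ is therefore
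\[
\sum_{\pi\in\Pi}\sum_{c\in{\cal N}_t}\mathbf 1\{S\in\pi{\cal C}(E_c)\}\le|\Pi|\,N_t\,w_t(S).
\]
Apply Theorem \ref{thm:code} to the parts, with $n=|\Pi|N_t$. The total storage for the group is at most $225000\,LN_t/t$ files. By \eqref{eq:groups}, $M^*\le450000\,LZ$.

(b) Use the cover $\pi_c{\cal C}(E_c)$ for file $c$. It has at most $1/(2p_0(E_c))$ singletons, and we store the whole file at each of them. This costs at most $Z/2$ in all.

For the remaining sets put $n_t=N_t+N(tK/s)^2$. Let $2\le j=|S|\le r$. Since $a_u\ge9/(tK)$, $tK\le s$ and $s\ge1$,
\[
n_tw_t(S)\ge\frac{9^jN}{s^2(tK)^{j-2}}\ge\frac{9^jN}{s^r}\ge9^j\log_2K .
\]
The number $Y$ of files of group $t$ requested by $S$ is a sum of independent indicators. By \eqref{eq:load}, $\Ex Y\le y/6$ for $y=n_tw_t(S)$. The Chernoff bound gives
\[
\Pr(Y\ge y)\le(e\,\Ex Y/y)^y\le2^{-y}\le K^{-9^j}.
\]
The probability that $Y\ge y$ for some $t$ and $S$ is at most $K^2\sum_{j\ge2}K^{j-9^j}\le1/K$. Otherwise Theorem \ref{thm:code} applies to every group, with $n=n_t$.

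The values of $t$ are distinct powers of two bounded by $s/K$, so they sum to at most $2s/K$. Also $Z\ge NK/s$. Together with \eqref{eq:groups}, this gives
\[
\sum_t\frac{n_t}t\le2Z+N\Big(\frac Ks\Big)^2\frac{2s}K\le4Z .
\]
Hence $M^*\le Z/2+900000\,LZ\le10^6LZ$.
\end{IEEEproof}

For bounded $L$, the theorem determines $M^*$ within a constant factor whenever $p$ and $p_0$ are comparable, and in particular whenever $r$ is bounded. For graphs, the main setting of \cite{gdsp}, the answer is explicit. Let $E-U$ be the set of edges of $E$ that avoid $U$, and put
\[
\rho(E)=\min_{U\subseteq\cal V}\Big(|U|+\sqrt{|E-U|}\Big).
\]

\begin{corollary}\label{cor:graphs}
Let $L=1$ and let $E_1,\dots,E_N$ be graphs. Then $M^*=\Theta\big(\sum_c\rho(E_c)\big)$, with absolute constants, if the instance is symmetric. The same holds with probability at least $1-1/K$ for a random placement, if $N\ge K^2\log_2K$.
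\end{corollary}

\begin{IEEEproof}
An optimal cover of a graph may be taken to consist of a set $U$ of singletons and the edges of $E-U$. So $p_0(E)$ is the largest $p$ such that $|U|p+|E-U|p^2\le1/2$ for some $U$. This gives $\rho(E)/2\le1/p_0(E)\le2\rho(E)$. Apply \eqref{eq:main} with $r=2$.
\end{IEEEproof}

A $d$-regular graph has $\rho=\Theta(\sqrt{Kd})$ and $\tau=K/2$. Superposition is thus within a constant factor of optimal for such files precisely when $d=\Omega(K)$. For an example with large hyper-edges, take the lines of a projective plane on $K$ points. Here $\tau=\Theta(\sqrt K)$, while the cover by the lines themselves shows that $p_0=\Omega(1)$. In the setting of Theorem \ref{thm:main} with $L=1$, each such file costs only $O(1)$.

Some hypothesis on the relative position of the hyper-graphs is necessary. If all $E_c$ equal $E$, the files act as one long file and $M^*=N\tau(E)$. Let $E$ consist of $\lfloor K/r\rfloor$ disjoint sets of size $r=\lceil\log_2K\rceil$. Then $\tau(E)=\Theta(K/\log K)$, while $p_0(E)\ge1/4$. This instance is symmetric for $L=K$ singleton classes. Hence the factor $L$ in the middle bound of \eqref{eq:main} cannot be replaced by $o(L/\log L)$.

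\section{Hyper-graphs with One File per Hyper-edge}\label{sec:one}

The classical storage problem has one file on the complete $r$-uniform hyper-graph, and an MDS code solves it with total storage $K/r$. Theorem \ref{thm:code} extends this to $N$ files, with constants independent of $r$.

\begin{corollary}\label{cor:complete}
If all hyper-edges have size $r$ and each has one color, then
\[
M^*\le68000\,KN^{1-1/r}/r .
\]
If $N\le\binom Kr$ and all $r$-sets are colored independently and uniformly, then $\Ex M^*\ge KN^{1-1/r}/(4r)$.
\end{corollary}

\begin{IEEEproof}
For the upper bound, apply Theorem \ref{thm:code} with $n=N$ and $a_u=(N\,r!)^{-1/r}\le e/(rN^{1/r})$.

For the lower bound, let $t\le K$ be the least integer with $\binom tr\ge N$. Since $\binom tr\ge(t/r)^r$ for all integers $t\ge r$, we have $t\le\lceil rN^{1/r}\rceil\le2rN^{1/r}$. The storage in a $t$-set is at least the number of colors inside it. So $tM^*/K$ is at least the average of this number over all $t$-sets. The expectation of that average is at least $N(1-(1-1/N)^N)\ge N/2$.
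\end{IEEEproof}

We can now say how much superposition may lose.

\begin{theorem}\label{thm:gap}
Every instance on $K$ servers satisfies $\hat M/M^*\le16K/\ln K$. There are instances with one color per hyper-edge for which $\hat M/M^*=\Omega(K/\log K)$.
\end{theorem}

\begin{IEEEproof}
By Theorem \ref{thm:lower}, the upper bound follows once we show that $\tau(E)p(E)\le8K/\ln K$ for every $E$. For $j=1,2,4,\dots$, let $\tau_j$ be the fractional cover number of the hyper-edges with size in $(j/2,j]$. Then $\tau(E)\le\sum_j\tau_j$, and uniform weights give $\tau_j\le2K/j$.

Suppose that $\tau_j>0$, and take a maximal family of $\nu$ disjoint hyper-edges in this range. Its union meets every hyper-edge in the range, so $\tau_j\le j\nu$. For $p=\nu^{-1/j}$, the set $R_p$ contains a member of the family with probability at least $1-(1-1/\nu)^\nu>1/2$. Hence $p(E)\le(j/\tau_j)^{1/j}$. Using $j^2/2\le2^j$, we get
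\[
\tau_j\,p(E)\le j^{1/j}(2K/j)^{1-1/j}\le\frac{4K}jK^{-1/j}=\frac{4K}{\ln K}\,x_je^{-x_j},\qquad x_j=\frac{\ln K}j .
\]
Now $x_je^{-x_j}\le2\int_{x_j/2}^{x_j}e^{-x}dx$, and these intervals do not overlap. The terms $x_je^{-x_j}$ therefore sum to at most $2$, as required.

For the lower bound, let $r=\lceil\log_2K\rceil$ and $b=\lfloor K/r\rfloor$. Use $rb$ servers, arranged as $r$ copies of $\mathbb Z/b\mathbb Z$. Give the set $(x_1,\dots,x_r)$, with one server from each copy, the color $(x_2-x_1,\dots,x_r-x_1)$. There are $N=b^{r-1}$ colors, and each consists of $b$ disjoint hyper-edges. Thus $\hat M=Nb$. Corollary \ref{cor:complete}, applied to these $rb$ servers, gives $M^*\le68000\,Nb^{1/r}\le136000\,N$.
\end{IEEEproof}

\section{Conclusion and Future Work}

A file stored alone costs the fractional cover number of its hyper-graph. In a symmetric instance, or among many randomly placed files, its cost lies between the reciprocals of its threshold and its expectation threshold, up to factors depending only on the number of server classes.

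We do not know which of the two is the right answer when they differ. A test case is the family of sets that meet each of $r$ disjoint blocks of size $b\ge\log_2r$. Its cost per file is $\Omega(b/\log r)$ and $O(b)$. It would also be useful to reduce the number of files in Theorem \ref{thm:main}(b), which can be exponential in $r$, and to find codes with a much smaller file length.

\end{document}
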